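# Attracting slow cycles of gradient methods with approximately optimal stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chu and Liu proposed two gradient methods with approximately optimal stepsizes based on regularization models. They asked whether such methods converge locally at an R-linear or better rate. We prove lower bounds that hold on open sets of starting points. Let the scaling parameter of the model exceed 1, as the recommended value 1.07 does. In every dimension $n\ge3$ we construct open sets of positive definite matrices with arbitrarily large condition number $\kappa$ and the following property. On any $C^2$ function with such a Hessian at a minimizer, including a quadratic, both methods converge from an open set of starting points with root factor $1-\Theta(\kappa^{-2/5})$. For $n\ge2$ and $\eta>0$ we also construct strongly convex functions with Lipschitz gradient on which the factor is at least $1-(2+\eta)/\kappa$ on an open set. The results assume exact arithmetic, a unit first step, an Armijo constant below $1/2$ and inactive absolute bounds on the stepsize.

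**Keywords** Approximately optimal stepsize · Gradient method · Barzilai–Borwein (BB) method · Lower bound · Attracting cycle

**Mathematics Subject Classification** 90C06 · 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. A gradient method for minimizing $f$ computes
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k).$$
We write $f_k=f(x_k)$, $s_{k-1}=x_k-x_{k-1}$, $y_{k-1}=g_k-g_{k-1}$ and $\theta_k=1/\alpha_k$. The *root factor* of a run is $\rho=\lim_k\|g_k\|^{1/k}$, when this limit exists. If $0<\rho<1$, the run takes $(1+o(1))\log(1/\mathrm{tol})/\log(1/\rho)$ iterations to reach $\|g_k\|\le\mathrm{tol}$ as $\mathrm{tol}\to0$.

On quadratics, steepest descent is drawn into a zigzag [1], and its worst root factor is $(\kappa-1)/(\kappa+1)$. Barzilai and Borwein [2] introduced the stepsizes
$$\alpha_k^{BB_1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{BB_2}=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}.$$
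Raydan [3] proved that their method converges on strictly convex quadratics, and Dai and Liao [4] showed that the rate is R-linear. Li and Sun [5] gave runs with factor $(\kappa-1)/(\kappa+1)$, and Yang and Yuan [6] proved that this is the worst case.

Those runs start at exceptional points, so they say little about typical behavior. Dai and Fletcher [7] gave evidence that the BB method is typically superlinear for $n\le3$ and linear for $n\ge4$; see also [8] for $n=3$. The work closest to ours is that of Li, Jiang and Hong [9]. For each $n\ge4$ they found an open set of quadratics and starting points on which the BB method is not superlinear. Their proof is computer-assisted, and their lower bound on the factor is a fixed constant. Like them, we obtain an open set from an attracting cycle of the normalized iteration.

An approximately optimal stepsize, introduced by Liu, Liu and Dong [10], minimizes a model of $\alpha\mapsto f(x_k-\alpha g_k)$. Liu, Chu and Liu [11] built such models from a modified BFGS update and a cubic or quartic regularization term. For the two resulting methods, called GM_AOS (Reg), they proved that $\|g_k\|\to0$ and reported performance competitive with conjugate gradient codes. Question (iii) in their final section asks whether the local rate is R-linear or better. R-linear convergence on quadratics is discussed in [10, 12]. We know of no earlier lower bound for these methods that holds on an open set.

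**Contributions.** We show how far the convergence result of [11] can be strengthened, even if a null set of problems and starting points is discarded. The standing assumptions are A1–A3 in Section 2.

(i) If the scaling parameter exceeds 1 and $n\ge3$, the methods need order $\kappa^{2/5}\log(1/\mathrm{tol})$ iterations on open sets of Hessians and starting points (Theorem 3.1). Thus generic superlinear convergence fails already for quadratics in three variables. So does every generic bound that is polylogarithmic in $\kappa$. In contrast with [9], the factor tends to 1 and the proof is analytic.

(ii) On strongly convex functions with Lipschitz gradient and $n\ge2$, the methods can be as slow on an open set as the worst zigzag of steepest descent, up to a ratio of iteration counts arbitrarily close to 1 (Theorem 4.1).

In these runs every trial step satisfies the monotone Armijo condition, and the regularization term vanishes asymptotically. The bounds therefore hold for every choice of averaging weights in the line search and every bounded choice of regularization parameters.

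Section 2 recalls the methods and reduces the problem to finding a stable cycle. Sections 3 and 4 construct the cycles. Section 5 lists the questions that remain.

## 2 The Methods and Their Stable Cycles

All runs in this paper have $s_{k-1}^Ty_{k-1}>0$, so we recall only that case of [11]. We write $\xi>0$ for the scaling parameter, called $\xi_0$ there, and $s,y$ for $s_{k-1},y_{k-1}$.

**Algorithm 1** (iteration $k\ge1$ of GM_AOS (Reg), with $p=3$ or $4$)

**Step 1.** Project $3(g_k+g_{k-1})^Ts+6(f_{k-1}-f_k)$ onto $[-\xi_1s^Ty,\ \xi_1s^Ty]$ and call the result $\bar r$. Set $\bar y=y+\bar rs/\|s\|^2$ and
$$B_k=\xi\,\frac{\|y\|^2}{s^Ty}\Big(I-\frac{ss^T}{\|s\|^2}\Big)+\frac{\bar y\bar y^T}{s^T\bar y}.$$

**Step 2.** Choose $\sigma_k\in[0,\sigma_{\max}]$ and minimize
$$f_k-\alpha\|g_k\|^2+\tfrac12\alpha^2g_k^TB_kg_k+\tfrac1p\sigma_k\alpha^p\|g_k\|^p$$
over $\alpha>0$. Project the minimizer onto $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$ to obtain the trial stepsize $\alpha$.

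**Step 3.** Accept $\alpha$ if $f(x_k-\alpha g_k)\le C_k-\delta\alpha\|g_k\|^2$, and backtrack otherwise. Here $C_k$ is the Zhang–Hager reference value [13], a convex combination of $f_0,\dots,f_k$.

The value $\sigma_k=0$ gives the quadratic model of [11]. We allow any rule for $\sigma_k$, so the test that switches between models plays no role. We assume the following throughout.

**A1.** $0<\delta<1/2$, $0<\xi_1<0.1$ and $\sigma_{\max}<\infty$.

**A2.** The first trial stepsize is $1$.

**A3.** Arithmetic is exact, and the stopping test and the absolute bounds $\alpha_{\min},\alpha_{\max}$ are omitted.

The parameters used in [11] satisfy A1, and they include $\xi=1.07$. The initial stepsize rule of [11] gives A2 whenever $10^{-30}\le\|x_0\|_\infty$ and $\|g_0\|_\infty\le\|x_0\|_\infty$. Near a minimizer this can be arranged by a translation.

**Lemma 2.1.** *Let $f$ be quadratic with Hessian $A\succ0$. Suppose that $g_{k+1}\ne0$ and $\sigma_{k+1}=0$, and put*
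$$m=\frac{g_k^TAg_k}{\|g_k\|^2},\qquad d=\frac{\|Ag_k\|^2}{g_k^TAg_k},\qquad v=m(d-m),\qquad\theta=\theta_k.$$
*The inverse of the next trial stepsize is the projection onto $[m,d]$ of*
$$\Phi=\frac{\xi dv+m(\theta-d)^2}{(\theta-m)^2+v}.\tag{2.1}$$
*If $v>0$, then $\Phi>d$ if and only if $\xi md>\theta^2$.*

**Proof.** For a quadratic, $\bar r=0$ and the inverse BB stepsizes are $m$ and $d$. Normalize $\|g_k\|=1$. Then $\|g_{k+1}\|^2=((\theta-m)^2+v)/\theta^2$. The part of $g_{k+1}$ orthogonal to $s_k$ has squared norm $v/\theta^2$, and
$$(g_{k+1}^Ty_k)^2/s_k^Ty_k=m(\theta-d)^2/\theta^2.$$
This gives (2.1). Since $md=m^2+v$,
$$\Phi-d=\frac{v(\xi md-\theta^2)}{m((\theta-m)^2+v)}.\qquad\square$$

Let $q$ be continuously differentiable, strongly convex and positively homogeneous of degree two. Apply Algorithm 1 to $q$ with $\sigma_k=0$, accepting every trial step. The map $(x_k,\theta_k)\mapsto(x_{k+1},\theta_{k+1})$ commutes with positive scaling of $x$. It therefore induces a map $T$ on the normalized states $(x/\|x\|,\theta)$.

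**Definition 2.1.** A periodic orbit of $T$ with period $N$ is a *stable cycle* of $q$ if

- $T$ is $C^1$ near the orbit;
- the derivative of $T^N$ on the orbit has spectral radius less than 1;
- $q(x_{k+1})<q(x_k)-\delta\alpha_k\|\nabla q(x_k)\|^2$ at each step.

Its *factor* is the number $\rho\in(0,1)$ defined by $x_N=\rho^Nx_0$.

Multiplying $q$ by a positive constant multiplies every $\theta_k$ by that constant. Hence we may always arrange that a cycle contains a unit step.

**Lemma 2.2.** *Let $q$ have a stable cycle with factor $\rho$ that contains a unit step. Suppose that $\nabla f(x^*+e)=\nabla q(e)+o(\|e\|)$ as $e\to0$. Then there is a nonempty open set of starting points from which Algorithm 1, applied to $f$, accepts every trial step and converges to $x^*$ with root factor $\rho$.*

*Suppose further that $q(x)=\frac12x^TAx$ and that $\Phi\notin\{m,d\}$ along the cycle. Then the conclusion also holds with $A$ replaced by any sufficiently close symmetric matrix, and the factor depends continuously on that matrix.*

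**Proof.** Take $x^*=0$ and $f(0)=0$, so that $f(x)=q(x)+o(\|x\|^2)$. Choose local coordinates and a norm at the point of the cycle with $\theta=1$ so that $T^N$ contracts a small closed ball $\mathcal B$ into its interior. Shrink $\mathcal B$ so that, from every state in $\mathcal B$, the strict Armijo inequalities hold for $N$ steps and $\|x_N\|<\|x_0\|$.

Consider states near the cycle. Divide steps and gradients by $\|x_k\|$, and function values by $\|x_k\|^2$. The scaled quantities for $f$ and for $q$ differ by $o(1)$ as $x_k\to0$, uniformly in the state. The minimizer in Step 2 solves
$$1=\alpha\,\frac{g_k^TB_kg_k}{\|g_k\|^2}+\sigma_k\alpha^{p-1}\|g_k\|^{p-2},$$
whose last term is $O(\|x_k\|)$. Both projections in Algorithm 1 are continuous. Thus $N$ trial steps for $f$ move the normalized state by $T^N+o(1)$.

If $\|x_0\|$ is small and the initial state lies in $\mathcal B$, the next $N$ trial steps therefore satisfy the monotone Armijo condition. They are accepted, because monotonicity gives $C_k\ge f_k$. The state returns to $\mathcal B$, and $\|x\|$ shrinks by a factor bounded away from 1. By induction this continues forever, and $x_k\to0$.

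The distance $e_j$ from the cycle after $j$ periods satisfies $e_{j+1}\le ce_j+o(1)$ with $c<1$. Hence $e_j\to0$ and $\|x_{k+N}\|/\|x_k\|\to\rho^N$. Since $\|g_k\|$ is comparable to $\|x_k\|$, the root factor is $\rho$. This applies to all small $x_0\neq0$ for which $(x_0/\|x_0\|,1)$ is interior to $\mathcal B$, and these points form an open set.

Under the further hypothesis, $T$ is jointly $C^1$ in the state and in $A$. For nearby matrices, $T^N$ still contracts $\mathcal B$ into its interior, and its fixed point varies continuously. The same argument applies. $\square$

## 3 A Stable Cycle on Three-Dimensional Quadratics

In this section $\xi>1$ and $q(x)=\frac12x^TAx$, where
$$A=\operatorname{diag}(\mu,a,b),\qquad a=1-\varepsilon/2,\qquad b=1+\varepsilon/2,\qquad\mu=\nu\varepsilon^9.\tag{3.1}$$
The parameters $\varepsilon$ and $\nu$ are small and have the same sign. Changing both signs exchanges $a$ and $b$ and preserves $\mu$.

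The cycle will consist of two halves of five steps, and each half exchanges the roles of $a$ and $b$. In the limit $\varepsilon=\nu=0$ there is a whole curve of such cycles. The eigenvalue $\mu$ causes a second-order drift along this curve, and we show that the drift has a stable zero.

The *weights* $W_a,W_b$ of a gradient are its squared components at $a$ and $b$, divided by its squared component at $\mu$. A step multiplies $W_\lambda$ by
$$\big((\theta_k-\lambda)/(\theta_k-\mu)\big)^2.\tag{3.2}$$
We describe a state by positive numbers $G,P,S$ through
$$W_a=\varepsilon^6G,\qquad W_b=\varepsilon^8GP,\qquad\theta=\varepsilon^6S.\tag{3.3}$$
Define
$$X=\frac{GP}{S^2},\qquad\tau=\frac{\xi X}{1+X},\qquad u=\frac{\nu}{GP},\qquad w=-\log(1-u).$$
We use the coordinates $z=(z_1,z_2,z_3)=(\log X,\log(GP),\log P)$ and two functions of $z_1$:
$$\psi=\log\frac{\tau^2(1-\tau)^2}{X(\xi+(1-\tau)^2)^2},\qquad\beta=\log\frac{X(1-\tau)^2}{\tau^2}.$$

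**Lemma 3.1.** *Fix a point $z$ with $0<\tau<1$. Near this point, and for small $(\varepsilon,\nu)$, five steps of $T$ take the state (3.3) to a state of the same form with $a$ and $b$ exchanged. The resulting map $H_{\varepsilon,\nu}(z)$ extends analytically to a neighborhood of $\varepsilon=\nu=0$, and*
$$H_{0,\nu}(z)=\big(\psi(z_1)-z_3+6w,\ \ \beta(z_1)+3z_3-2w,\ \ z_3+2w\big).\tag{3.4}$$

**Proof.** Write $\simeq$ for equality up to a factor $1+O(\varepsilon)$ that is analytic in $(z,\varepsilon,\nu)$. Let $m_k,d_k,v_k$ be the quantities of Lemma 2.1 at iteration $k$, and put $F=XP^2(1-u)^4$. We claim that the states are as follows.

| $k$ | $W_a\simeq$ | $W_b\simeq$ | inverse stepsize |
|---|---|---|---|
| 0 | $\varepsilon^6G$ | $\varepsilon^8GP$ | $\theta_0=\varepsilon^6S$ |
| 1 | $\varepsilon^{-6}X/P$ | $\varepsilon^{-4}X$ | $\theta_1-a\simeq\varepsilon^3P(1-u)$ |
| 2 | $XP(1-u)^2$ | $\varepsilon^{-2}X$ | $\theta_2-a\simeq\varepsilon^3P$ |
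| 3 | $\varepsilon^6XP^3(1-u)^2$ | $X$ | $\theta_3-b\simeq-\varepsilon^3P(1-u)^2$ |
| 4 | $\varepsilon^8XP^3(1-u)^2$ | $\varepsilon^6F$ | $\theta_4\simeq\tau$ |

The weights in each row follow from the preceding row by (3.2). We now derive each stepsize from the preceding row.

*Rows 0, 1 and 2.* We have $m_0d_0\simeq\varepsilon^6G$, while $\theta_0^2=\varepsilon^{12}S^2$. For $k=1,2$ we have $m_kd_k\simeq1$ and $\theta_k\simeq1$. Since $\xi>1$, Lemma 2.1 gives $\Phi>d_k$ in all three rows, so $\theta_{k+1}=d_k$. The entries for $\theta_1,\theta_2,\theta_3$ follow from
$$d-a=\frac{\varepsilon bW_b-\mu(a-\mu)}{\mu+aW_a+bW_b},\qquad d-b=-\frac{\varepsilon aW_a+\mu(b-\mu)}{\mu+aW_a+bW_b}.$$
The term containing $\mu$ contributes at leading order only in row 0, where it produces the factor $1-u$.

*Row 3.* Here $m_3\simeq X/(1+X)$, $d_3\simeq1$, $\theta_3\simeq1$ and $v_3\simeq m_3(1-m_3)$. By (2.1), $\Phi\simeq\xi m_3\simeq\tau$. This lies strictly between $m_3$ and $d_3$, because $\xi>1$ and $\tau<1$.

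*Row 4.* Here $m_4\simeq v_4\simeq\varepsilon^6F$ and $d_4\simeq1$. By (2.1),
$$\Phi\simeq\varepsilon^6F\,\frac{\xi+(1-\tau)^2}{\tau^2}.$$
Again $m_4<\Phi<d_4$, so $\theta_5=\Phi$.

The step with inverse stepsize $\theta_4$ multiplies both weights by a factor $\simeq(1-\tau)^2/\tau^2$. After exchanging $a$ and $b$, the new state is
$$G^+\simeq F\frac{(1-\tau)^2}{\tau^2},\qquad P^+\simeq\frac{P}{(1-u)^2},\qquad S^+\simeq F\,\frac{\xi+(1-\tau)^2}{\tau^2}.\tag{3.5}$$
Every expression above is rational in $(G,P,S,\varepsilon,\nu)$. Every denominator is a power of $\varepsilon$ times a function that does not vanish at $\varepsilon=\nu=0$. This proves analyticity, and taking logarithms in (3.5) gives (3.4). $\square$

Primes on $\psi$ and $\beta$ denote derivatives in $z_1$. We regard these derivatives as functions of $\tau$, which increases with $z_1$.

**Lemma 3.2.** *For $0<\tau\le1/2$ we have $|\psi'|<1$. The function $\Gamma=-\beta'/(1+\psi')$ has positive derivative on this interval and equals $9/14$ at exactly one point $\tau_*\in(0,1/2)$.*

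**Proof.** Put $j=1-\tau/\xi$, so that $d\tau/dz_1=\tau j$. Differentiation gives
$$-\beta'=\frac{2j}{1-\tau}\,U,\qquad1+\psi'=\frac{2j}{1-\tau}\,V,$$
where
$$U=1-\frac{\xi(1-\tau)}{2(\xi-\tau)},\qquad V=1-2\tau+2\tau E,\qquad E=\frac{(1-\tau)^2}{\xi+(1-\tau)^2}.$$
The function $E$ is decreasing and lies in $(0,1/2)$. Hence $0<V<1-\tau$ and $dV/d\tau<0$. As $0<j<1$, we obtain $0<1+\psi'<2$.

Next, $U(0)=1/2$ and $dU/d\tau=\xi(\xi-1)/(2(\xi-\tau)^2)>0$. So $\Gamma=U/V$ has positive derivative and tends to $1/2$ as $\tau\to0$. Finally, $V(1/2)=1/(4\xi+1)$ gives $\Gamma(1/2)>5/2$. $\square$

For $\xi=1.07$ one finds $\tau_*\approx0.173$.

**Lemma 3.3.** *There is $\gamma>0$, depending only on $\xi$, with the following property. For all small $\nu>0$ and $\varepsilon=\gamma\nu$, the ten-step map*
$$R=H_{-\varepsilon,-\nu}\circ H_{\varepsilon,\nu}$$
*has a fixed point at which its derivative has spectral radius less than 1. As $\nu\to0$, this point converges to a fixed point of $H_{0,0}$ with $0<\tau<1/2$.*

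**Proof.** *Reduction to one equation.* By (3.4), the fixed points of $H_{0,0}$ form the curve
$$z_3=\psi(z_1)-z_1,\qquad z_2=\beta(z_1)+3z_3.\tag{3.6}$$
We work near the point of this curve where $\tau=\tau_*$. Since $\psi'<1$, the curve can be parametrized by $z_3$, and $d\tau/dz_3<0$ along it.

Let $M$ be the derivative of the first two components of $R$ with respect to $(z_1,z_2)$. On (3.6) with $\varepsilon=\nu=0$, its eigenvalues are $(\psi')^2<1$ and $0$. By the implicit function theorem, the first two equations of $R(z)=z$ determine $(z_1,z_2)$ as analytic functions of $(z_3,\varepsilon,\nu)$. At $\varepsilon=\nu=0$ this solution is (3.6). For this $z$, define $\Delta$ by
$$R(z)-z=(0,0,\Delta(z_3,\varepsilon,\nu)),$$
and put $\tilde z=H_{\varepsilon,\nu}(z)$. Then $\tilde z-z=O(|\varepsilon|+|\nu|)$.

The map $H_{0,0}$ preserves $z_3$, and the two halves of $R$ have opposite parameters. Their first-order changes of $z_3$ therefore cancel, and
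$$\Delta=O(\varepsilon^2+\nu^2).\tag{3.7}$$

*The coefficient of $\nu^2$.* Set $\varepsilon=0$. Evaluate $u=\nu e^{-z_2}$, $\psi'$ and $\beta'$ on the curve (3.6), and write $z-\tilde z=2u(c_1,c_2,c_3)+O(\nu^2)$. Subtract $H_{0,-\nu}(\tilde z)=z+O(\nu^2)$ from $H_{0,\nu}(z)=\tilde z$. By (3.4),
$$-c_1=\psi'c_1-c_3+6,\qquad-c_2=\beta'c_1+3c_3-2,\qquad-c_3=c_3+2.$$
Hence $c_3=-1$, $c_1=-7/(1+\psi')$ and $c_2=5-7\Gamma$. The third component of (3.4) now gives
$$\begin{aligned}\Delta(z_3,0,\nu)&=-2\log(1-\nu e^{-z_2})-2\log(1+\nu e^{-\tilde z_2})\\&=2u^2(1-2c_2)+O(\nu^3)\\&=2u^2(14\Gamma-9)+O(\nu^3).\end{aligned}$$

*Existence.* By (3.7), the function $\nu^{-2}\Delta(z_3,\gamma\nu,\nu)$ is analytic in $(z_3,\gamma,\nu)$. At $\gamma=\nu=0$ it equals $2e^{-2z_2}(14\Gamma-9)$. By Lemma 3.2 and $d\tau/dz_3<0$, this expression vanishes at $\tau_*$ with negative derivative in $z_3$. The implicit function theorem gives a zero $z_3(\gamma,\nu)$ for all small $(\gamma,\nu)$, and the derivative there is still negative. Fix a small $\gamma>0$. For small $\nu>0$ we obtain a fixed point of $R$ with $\partial\Delta/\partial z_3<0$.

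*Stability.* Two eigenvalues $\zeta_1,\zeta_2$ of $DR$ are close to $(\psi')^2$ and $0$, so they lie inside the unit disc. The third eigenvalue $\zeta_3$ is real and close to 1. By the Schur complement formula,
$$(1-\zeta_1)(1-\zeta_2)(1-\zeta_3)=\det(I-DR)=-\det(I-M)\,\frac{\partial\Delta}{\partial z_3}>0.$$
Therefore $\zeta_3<1$. $\square$

**Theorem 3.1.** *Suppose that A1–A3 hold, $\xi>1$ and $n\ge3$. There are constants $K_1,K_2>0$, depending only on $\xi$, such that the following holds for every sufficiently large $\kappa$. There is a nonempty open set $\mathcal A$ of symmetric positive definite $n\times n$ matrices, with condition numbers in $(\kappa/2,2\kappa)$, that has this property.*

*Let $f$ be $C^2$ near a stationary point $x^*$ with $\nabla^2f(x^*)\in\mathcal A$. From a nonempty open set of starting points, Algorithm 1 accepts every trial step and converges to $x^*$ with a root factor $\rho$ satisfying*
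$$K_1\kappa^{-2/5}\le1-\rho\le K_2\kappa^{-2/5}.$$

**Proof.** First let $n=3$, and take the fixed point of Lemma 3.3. The weights and stepsizes repeat after ten steps, and the signs of the components repeat after twenty. Positive weights are local coordinates for $x/\|x\|$. So we have a periodic orbit of $T$ that satisfies the spectral condition in Definition 2.1. The proof of Lemma 3.1 shows that $\Phi\notin\{m,d\}$ along the orbit, so $T$ is smooth near it.

To check the Armijo inequalities, note that
$$q(x_k)-q(x_{k+1})=\alpha_k\|g_k\|^2\Big(1-\frac{m_k}{2\theta_k}\Big).$$
As $\nu\to0$, the ratios $m_k/\theta_k$ in the five rows of the table tend to
$$G/S,\qquad1,\qquad1,\qquad X/(1+X),\qquad0.$$
By (3.5), $G/S$ tends to $(1-\tau)^2/(\xi+(1-\tau)^2)<1$. The second half has the same limits. Since $\delta<1/2$, the cycle is stable for small $\nu$.

The factor can be read from the component at $\mu$. Let $S_0>0$ be the limit of $S$. Two of the ten inverse stepsizes equal $\varepsilon^6(S_0+o(1))$, and the others stay away from zero. Since $\mu=\varepsilon^{10}/\gamma$,
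$$\rho^{10}=\prod_{k=0}^9\Big(1-\frac\mu{\theta_k}\Big)=1-\frac{2+o(1)}{\gamma S_0}\,\varepsilon^4.$$
The condition number is $\kappa=b/\mu=(\gamma+o(1))\varepsilon^{-10}$, and it takes every sufficiently large value. Thus
$$1-\rho=\frac{1+o(1)}{5S_0\gamma^{3/5}}\,\kappa^{-2/5}.$$

For $n>3$, append $n-3$ eigenvalues equal to the inverse stepsize $\theta_4$ of the cycle, with zero components. This number lies in $(\mu,b)$, so $\kappa$ is unchanged. The new components affect the stepsizes only at second order, and their multiplier over one period is zero. They add only zero eigenvalues to the derivative of the period map.

Finally, scale $A$ so that the cycle contains a unit step. Both parts of Lemma 2.2 apply, and we take $\mathcal A$ to be a small neighborhood of $A$. $\square$

## 4 A Stable Zigzag for Strongly Convex Functions

The convergence theorem of [11] does not require a Hessian at the minimizer. In that generality the lower bound rises to order $\kappa$. In this section $\xi>0$ is arbitrary, and $\kappa$ is the ratio of the best Lipschitz constant of the gradient to the best modulus of strong convexity.

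Define $c\in(0,1)$ and $\omega\in(0,1)$ by
$$2\xi(1-c^2)=c,\qquad c=\frac{1-\omega^2}{1+\omega^2}.\tag{4.1}$$
We first study an infinitely long valley.

**Lemma 4.1.** *There is $K\in(0,1)$, depending only on $\xi$, with the following property. Let $\varphi$ be smooth and even, with $\varphi'(\omega)=\omega$ and $\varphi''(\omega)=K$. Apply Steps 1 and 2 with $\sigma_k=0$ to the function $(r,t)\mapsto r+\varphi(t)$, accepting every step. Then $t_k=(-1)^k\omega$, $\theta_k=1/2$ is an orbit on which both projections are strictly inactive. The derivative of the two-step map of $(t,\theta)$ on this orbit has spectral radius less than 1.*

**Proof.** Near the proposed orbit, put $|t_k|=\omega(1+Y_k)$ and $\tan\vartheta_k=|\varphi'(t_k)|$. The pair $(Y_{k-1},Y_k)$ gives local coordinates for $(t_{k-1},\theta_{k-1})$. The vector $y$ is parallel to the $t$-axis. If $\bar r$ is set to zero, the inverse stepsize before projection is therefore
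$$\frac{|\varphi'(t_k)|+|\varphi'(t_{k-1})|}{|t_k|+|t_{k-1}|}\Big(\xi\sin^2(\vartheta_k+\vartheta_{k-1})+\sin^2\vartheta_k\Big).\tag{4.2}$$

On the orbit, $\bar r=0$ by symmetry and $\cos2\vartheta_k=c$. So (4.2) equals $\xi(1-c^2)+(1-c)/2=1/2$. The inverse BB stepsizes are $(1-c)/2$ and $1$. This verifies the orbit and shows that both projections are strictly inactive.

All the following equalities hold to first order in $Y$. The variation of $\vartheta_k$ is $\frac12K\sqrt{1-c^2}\,Y_k$. By (4.1), the variation of (4.2) is
$$\tfrac14(K-1)(Y_k+Y_{k-1})+\tfrac12K(Y_k+c^2Y_{k-1}).\tag{4.3}$$

We next include $\bar r$. Its definition gives $\bar r=6\omega^2(1-K)(Y_{k-1}-Y_k)$. Up to reflection in $t$, the orbit has $s=-2(1,\omega)$, $y=(0,-2\omega)$ and $g_k=(1,-\omega)$. With these vectors and $\varrho=\bar r/(4\omega^2)$,
$$\frac{(g_k^T\bar y)^2}{\|g_k\|^2\,s^T\bar y}=\frac{1-c}2\cdot\frac{(1-c\varrho)^2}{1+\varrho}.$$
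Thus $\bar r$ adds $-\frac14J(Y_{k-1}-Y_k)$ to (4.3), where
$$J=3(1-c)(1+2c)(1-K).$$

From $|t_{k+1}|=|\varphi'(t_k)|/\theta_k-|t_k|$ we obtain $Y_{k+1}=(2K-1)Y_k-4(\theta_k-\frac12)$. The characteristic polynomial of the linearized recurrence is therefore
$$\chi(\zeta)=\zeta^2+(K+J)\zeta+(K-1+2Kc^2-J).$$
Its roots lie in the open unit disc if $\chi(1)>0$, $\chi(-1)>0$ and $\chi(0)<1$. Here
$$\chi(1)=2K(1+c^2),\qquad\chi(-1)=2(Kc^2-J).$$
The function $Kc^2-J$ increases with $K$ and vanishes at some $K_0\in(0,1)$. At $K_0$ we have $\chi(0)=K_0(1+c^2)-1<1$. Every $K$ slightly larger than $K_0$ satisfies all three conditions. $\square$

For $\xi=1.07$ one may take $K=0.8$, which gives $\chi(\zeta)\approx\zeta^2+1.12\zeta+0.49$.

**Theorem 4.1.** *Suppose that A1–A3 hold, $\xi>0$, $n\ge2$ and $\eta>0$. There are strongly convex functions on $\mathbb R^n$, with Lipschitz gradient and arbitrarily large $\kappa$, that have the following property. From a nonempty open set of starting points, Algorithm 1 accepts every trial step and converges with a root factor $\rho$ satisfying*
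$$1-\frac{2+\eta}\kappa\le\rho<1.$$
*These functions are $C^\infty$ away from the minimizer.*

**Proof.** Take $K$ from Lemma 4.1. Choose a smooth, even, compactly supported function $h$ with
$$h'(\omega)=0,\qquad h''(\omega)=K-1,\qquad K-1\le h''\le\eta/4.$$
To obtain one, let $h''$ on $(0,\infty)$ be supported in $(0,2\omega)$, symmetric about $\omega$ and of integral zero, with a narrow negative dip at $\omega$ and shallow positive parts on both sides. Then integrate twice and extend evenly.

Put $\varphi(t)=t^2/2+h(t)$. For $x=(x^{(1)},x^{(2)})$ and small $\mu>0$, define
$$q(x)=\frac\mu2(x^{(1)})^2+\frac12(x^{(2)})^2+(\mu x^{(1)})^2h(t),\qquad t=\frac{x^{(2)}}{\mu x^{(1)}},$$
where the last term is zero if $x^{(1)}=0$. This function is homogeneous of degree two, $C^1$, and smooth away from the origin. Its Hessian there is
$$\begin{pmatrix}\mu+\mu^2(2h-2th'+t^2h'')&\mu(h'-th'')\\ \mu(h'-th'')&1+h''\end{pmatrix}.$$
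Since $1+h''\ge K>0$, the eigenvalues lie in $[\mu-O(\mu^2),\ 1+\eta/4+O(\mu^2)]$, uniformly in $x$. Outside the support of $h$ they equal $\mu$ and $1$. Hence $q$ is strongly convex with Lipschitz gradient, and
$$1\le\mu\kappa\le1+\eta/4+O(\mu).\tag{4.4}$$

On $x^{(1)}>0$, use $(t,\theta)$ as the normalized state. We have
$$\nabla q=\mu x^{(1)}\big(1+O(\mu),\ \varphi'(t)\big).$$
One step multiplies $x^{(1)}$ by $1-\mu/\theta+O(\mu^2)$, and it gives
$$t^+=t-\frac{\varphi'(t)}\theta+O(\mu),\qquad\frac{q(x^+)-q(x)}{(\mu x^{(1)})^2}=-\frac1\theta+\varphi(t^+)-\varphi(t)+O(\mu).$$
All remainders are smooth in $(t,\theta,\mu)$. Divide $s$, $y$ and the gradients by $\mu x^{(1)}$. Near the orbit of Lemma 4.1, the map $T$ then extends smoothly to $\mu=0$, where it is the map of that lemma. By the implicit function theorem, the attracting orbit of period two persists for small $\mu>0$.

In the limit, the scaled decrease of $q$ at each step is $\alpha$, and the scaled squared gradient norm is $1+\omega^2<2$. Since $\delta<1/2$, the Armijo inequalities are strict, and the cycle is stable. Its factor is $\rho=1-2\mu+O(\mu^2)$. By (4.4), $\rho\ge1-(2+\eta)/\kappa$ for small $\mu$.

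For $n>2$, add $\frac14\sum_{i>2}(x^{(i)})^2$ to $q$. The new components affect the stepsizes only at second order, and their multipliers are $O(\mu)$. Stability and $\kappa$ are preserved. Finally, scale $q$ so that the cycle contains a unit step, and apply Lemma 2.2 with $f=q$. $\square$

**Remark.** For a quadratic, $K=1$ and $\chi(\zeta)=\zeta^2+\zeta+2c^2$. By (4.1), the roots lie inside the unit disc exactly when $\xi<1/\sqrt2$. For these values of $\xi$, Theorem 4.1 holds with $h=0$. In the range $\xi\ge1$ of [11] this zigzag is unstable for large $\kappa$, which is why Section 3 needs a longer cycle.

## 5 Conclusion and discussion

Slow convergence of GM_AOS (Reg) is not confined to exceptional starting points. Under A1–A3 and for $\xi>1$, it occurs on open sets of quadratics in three variables, at a cost of order $\kappa^{2/5}$ iterations per digit. On strongly convex functions with Lipschitz gradient the cost can be of order $\kappa$. In particular, no rate better than R-linear holds generically in question (iii) of [11].

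We have not estimated the size of these open sets or the smallest admissible $\kappa$. The results therefore do not conflict with the good performance reported in [11]. The following questions remain.

(i) Is the exponent $2/5$ optimal for open sets of quadratics? We do not know whether it can exceed the conjugate gradient exponent $1/2$ when $\xi\ge1$.

(ii) Does Theorem 3.1 hold for $\xi=1$? The proof of Lemma 3.1 uses $\xi>1$ to decide which steps are truncated.

(iii) Can a stable cycle exist on a two-dimensional quadratic when $\xi\ge1$?

## References

1. H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. 11 (1959), 1–16.
2. J. Barzilai, J. M. Borwein, Two-point step size gradient methods. IMA J. Numer. Anal. 8 (1988), 141–148.
3. M. Raydan, On the Barzilai and Borwein choice of steplength for the gradient method. IMA J. Numer. Anal. 13 (1993), 321–326.
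4. Y. H. Dai, L. Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method. IMA J. Numer. Anal. 22 (2002), 1–10.
5. D. Li, R. Sun, On a faster R-linear convergence rate of the Barzilai–Borwein method. arXiv:2101.00205.
6. S. Yang, Y. X. Yuan, The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839.
7. Y. H. Dai, R. Fletcher, On the asymptotic behaviour of some new gradient methods. Math. Program. 103 (2005), 541–559.
8. Root-superlinear convergence of the three-dimensional Barzilai–Borwein method and the choice of initial points. arXiv:2612.33496.
9. D. Li, X. Jiang, M. Hong, Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579.
10. Z. Liu, H. Liu, X. Dong, An efficient gradient method with approximate optimal stepsize for the strictly convex quadratic minimization problem. Optimization 67 (2018), 427–440.
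11. Z. Liu, W. Chu, H. Liu, Two efficient gradient methods with approximately optimal stepsizes based on regularization models for unconstrained optimization. arXiv:1907.01794.
12. Z. Liu, A unified framework for inexact adaptive stepsizes in the gradient methods, the conjugate gradient methods and the quasi-Newton methods for strictly convex quadratic optimization. arXiv:2604.20506.
13. H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. 14 (2004), 1043–1056.
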